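# Beyond Two Classes: Equalized Odds Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when fair post-processing of a multi-class classifier can be parallelized, for the three ratio-type criteria used by `FairProjection` (Alghamdi et al., 2022). For statistical parity and overall accuracy equality, we give approximation algorithms with polylogarithmic depth and nearly linear work, for any number of classes and groups. For equalized odds, no such algorithm exists unless P = NC. With two groups and any fixed non-vacuous tolerance, it is P-complete to tell whether an exactly fair classifier is almost always right or every approximately fair classifier is almost always wrong. The proof rests on a general theorem: linear programming remains P-complete when every constraint may be violated by any constant factor, plus an inverse-polynomial additive error. In particular, approximating the value of a zero-sum game to inverse-polynomial accuracy is P-hard. The main tool is a fingerprint with a logarithmic seed whose soundness can be verified locally.

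## 1 Introduction

Post-processing makes a trained model fair without retraining it, and it is attractive largely because it is cheap. For multi-class prediction, Alghamdi et al. [AHJ+22] project a base classifier onto constraints that bound *ratios* of prediction rates between groups. Ratios are a natural choice when there are many classes: most rates are then small, and an additive tolerance would ignore them. A central feature of their algorithm, `FairProjection`, is that it runs in parallel. Its convergence analysis treats the numbers of labels and groups as constants, and its authors note that performance may deteriorate as these numbers grow.

We show that whether parallelism survives this growth depends on the criterion. Two of their three criteria remain parallelizable at every scale. The third, equalized odds, can simulate an arbitrary sequential computation, even when both fairness and accuracy are approximated very crudely.

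This does not follow from the classical P-completeness of linear programming. Mixing a classifier with a little uniform noise absorbs inverse-polynomial errors in the constraints, so fair post-processing is a low-precision problem. The classical reductions need exponential precision, because an error at one gate can double at every later layer. We therefore prove that linear programming is P-complete at low precision.

Our contributions are: (i) P-completeness of approximate equalized-odds post-processing, with an accuracy gap tending to one; (ii) a robust P-completeness theorem for linear programming, under logarithmic-space reductions; (iii) parallel algorithms that complete the classification in Table 1 and show that the number of classes is the only obstacle.

| Criterion | Depth sufficient for tolerance $\alpha+\varepsilon$ | Polylogarithmic depth |
|---|---|---|
| Statistical parity | $\mathrm{poly}(\log I,1/\varepsilon)$ | yes |
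| Overall accuracy equality | $\mathrm{poly}(\log I,1/\varepsilon)$ | yes |
| Equalized odds | $\mathrm{poly}(C,\log I,1/\varepsilon)$ | no, unless P = NC |

**Table 1.** Results for $C$ classes and input size $I$, when base probabilities are at least $1/\mathrm{poly}(I)$.

**Related work.** Equalized-odds post-processing originates in [HPS16]. Recent multi-class methods include [AHJ+22, XZ24, ZLF+26]. The hardness result of [WGOS17] concerns learning relative to a restricted hypothesis class, whereas our problem is convex and unrestricted. We know of no earlier parallel lower bound for fair post-processing.

Linear programming is P-hard [DLR79], as is approximating its optimum when the constraints must hold exactly [Ser91, Meg92]. Programs with nonnegative coefficients are P-hard to solve exactly [TX98], but admit parallel approximation schemes [LN93, You01]. See [DK26] for their oracle complexity.

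Closest to our lower bound are the refereed games of Feige and Kilian [FK97] and the no-signaling proofs of Kalai, Raz and Rothblum [KRR14]. Kalai, Raz and Regev [KRR16] applied the latter to linear programming. We borrow two ideas from this line: augmenting a computation with algebraic checksums, and locating an error by binary search. These constructions yield programs of quasi-polynomial size. Our new ingredient is the fingerprint (3), which gives polynomial size while tolerating a constant-factor error in every constraint. Fingerprints with equally short seeds are classical [NN93], but we need one whose analysis can be carried out inside a small linear program. Its backtracking is inspired by noisy search [FRPU94]. Our upper bound combines [You01] with Clarkson's reweighting [Cla95].

**Notation.** We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $\log_+t=(\log t)_+$. Logarithms are natural, vector inequalities are coordinatewise, and TV denotes total variation distance.

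## 2 Problem formulation and preliminaries

**Classification tasks.** Let $(X,Y,S)$ be a uniformly drawn record from a dataset of size $N$, with features $X$, label $Y\in[C]$ and group $S$. A classifier $h$ assigns a distribution on $[C]$ to each feature value in the dataset, and predicts $\hat Y\sim h(X)$. Its accuracy is $P(\hat Y=Y)$. We are given a base classifier $h^{\rm base}$ with positive entries.

**Group-fairness constraints.** For $\alpha\ge0$, a classifier is *$\alpha$-fair* if

$$|R_{a,j}(h)-R_j(h)|\le\alpha R_j(h)\qquad\text{for all }a,j,\tag{1}$$

with the rates in Table 2. Conditioning events of probability zero are omitted. Each rate is a linear form with nonnegative coefficients, and equals $1/C$ at the uniform classifier. The input size $I$ is $NC$ plus the number of nonzero coefficients in these forms.

| Criterion | $j$ | $R_{a,j}$ | $R_j$ |
|---|---|---|---|
| Statistical parity (SP) | $c$ | $P(\hat Y=c\mid S=a)$ | $P(\hat Y=c)$ |
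| Equalized odds (EO) | $(y,c)$ | $P(\hat Y=c\mid Y=y,S=a)$ | $P(\hat Y=c\mid Y=y)$ |
| Overall accuracy equality (OAE) | one index | $P(\hat Y=Y\mid S=a)$ | $P(\hat Y=Y)$ |

**Table 2.** The criteria of [AHJ+22].

**Goal.** We wish to approach

$$\mathrm{OPT}(\alpha)=\min\{\mathcal L(h): h\text{ is }\alpha\text{-fair}\}.\tag{2}$$

The loss $\mathcal L$ is the error $P(\hat Y\ne Y)$ or one of the two divergences implemented in `FairProjection`, namely $\mathbb E\,\mathsf{KL}(h(X)\|h^{\rm base}(X))$ and $\mathbb E\,\mathsf{KL}(h^{\rm base}(X)\|h(X))$.

**Preliminaries on parallel computation.** The *work* of an algorithm is its number of operations, and its *depth* is its running time with unlimited processors. The class NC consists of problems solved by uniform Boolean circuits of polynomial size and polylogarithmic depth. Our upper bounds count arithmetic operations.

A *circuit* is a list of gates $z_1,\dots,z_n$, each a constant in $\{0,1\}$ or of the form $z_t=1-z_iz_j$ with $i,j<t$. Deciding whether its output $z_n$ equals 1 is P-complete [Lad75]. We also use the following result.

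**Theorem 1 ([You01]).** *Let $P,Q$ be nonnegative matrices with $J$ nonzero entries, where $P$ has no zero column, and let $\theta\in(0,1)$. In depth $\mathrm{poly}(\log J,1/\theta)$ and work $J\cdot\mathrm{poly}(\log J,1/\theta)$, one can find either $x\ge0$ with $Px\le(1+\theta)\mathbf 1$ and $Qx\ge\mathbf 1$, or probability vectors $y,z$ with $P^Ty>Q^Tz$.*

Young states the second outcome as a report of infeasibility. The vectors $y,z$ are the normalized weights in the stopping test that produces this report.

## 3 Hardness of projecting onto equalized odds

Suppose there are two groups and $(Y,S)$ is uniform. For $\alpha<1$, the EO constraint says that corresponding rates of the two groups differ by a factor of at most $(1+\alpha)/(1-\alpha)$. For $\alpha\ge1$ it is vacuous. Our main theorem thus covers every meaningful fixed tolerance.

**Theorem 2.** *Fix $\alpha\in[0,1)$. For equalized odds, distinguishing the following cases is P-complete under logarithmic-space reductions.*

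- *Yes: some $0$-fair classifier has accuracy at least $1-C^{-1/8}$.*
- *No: every $\alpha$-fair classifier has accuracy at most $C^{-1/8}$.*

*The hard datasets have two groups, $S$ included in $X$, uniform $(Y,S)$, $N=C^{O(1)}$, and $h^{\rm base}=P_{Y|X}\ge1/N$. For both divergences, they satisfy $\mathrm{OPT}(0)\le C^{-1/8}$ in the Yes case and $\mathrm{OPT}(\alpha)\ge1$ in the No case.*

*Proof.* See Appendix A.2. ∎

**Corollary 1.** *Fix $0\le\alpha\le\alpha'<1$ and any of the three losses. Suppose a polynomial-work algorithm for EO always returns an $\alpha'$-fair classifier with loss at most $\mathrm{OPT}(\alpha)+1/2$. If its depth is polylogarithmic, then P = NC. If its depth is $(NC)^{o(1)}$, then every problem in P has polynomial work and depth $n^{o(1)}$ on inputs of length $n$.*

*Proof.* See Appendix A.3. ∎

This is consistent with the $O(\log N)$ iteration bound in [AHJ+22]. It shows that, unless P = NC, the iteration count and the depth of an iteration cannot both be polylogarithmic as $C$ grows.

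**Robust hardness of linear programming.** A *sum system* is a set of equations $\mu_u=\sum_{v\in J}\mu_v$ in nonnegative unknowns, where $J$ may be empty. A *$(\kappa,\delta)$-solution* is a vector $\mu\ge0$ for which each side of each equation is at most $\kappa$ times the other side, plus $\delta$.

**Theorem 3.** *Given an integer $\kappa\ge2$ and a circuit with $n\ge2$ gates, one can compute in space $O(\log n\log\kappa)$ an integer $M=n^{O(\log\kappa)}$ and a sum system with at most $M$ unknowns and $M$ equations. The system has a distinguished unknown $\mu_\varnothing$, and:*

1. *If the circuit outputs 1, there is an exact $0/1$ solution with $\mu_\varnothing=1$.*
2. *If the circuit outputs 0, then for every $\delta\ge0$, every $(\kappa,\delta)$-solution has $\mu_\varnothing\le M\delta$.*

*Proof.* See Appendix A.1. ∎

**Corollary 2.** *For every fixed $\gamma>0$, it is P-hard to approximate the value of an $r\times r$ zero-sum game with payoffs in $[-1,1]$ to additive error $r^{-\gamma}$.*

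*Proof.* See Appendix A.3. ∎

**A fingerprint that retries.** For $s$ in a finite field $\mathbb F$, let $\mathrm{fold}_s$ cut a vector into consecutive quadruples and replace each quadruple $(a_0,a_1,a_2,a_3)$ by $a_0+a_1s+a_2s^2+a_3s^3$. Repeated folding compresses $n$ entries to one, but a single unlucky fold can erase an error. Failure probability $1/\mathrm{poly}(n)$ then costs about $\log^2n$ random bits, too many to enumerate.

We instead keep a copy of everything that is folded, so that an unlucky fold can be tried again. Let $n=2^m$, $L=3m$, $z\in\mathbb F^n$ and $s\in\mathbb F^L$. Define vectors $W_{\ell,k}\in\mathbb F^{2^k}$ for *times* $0\le\ell\le L$ and *heights* $k\ge0$. Set $W_{0,m}=z$, and set all other vectors of time 0 or height 0 to zero. For $\ell,k\ge1$, concatenate:

$$W_{\ell,k}=\big(\mathrm{fold}_{s_\ell}(W_{\ell-1,k+1}),\ W_{\ell-1,k-1}\big),\qquad H_s(z)=(W_{\ell,1})_{\ell\in[L]}.\tag{3}$$

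The fingerprint $H_s(z)$ is linear in $z$ and has $2L$ entries. An error can be followed one level down if its fold preserves it, and one level up, through its copy, otherwise. It misses height 1 only after more than $m$ unlucky folds. A field of constant size therefore gives polynomially small failure probability. Moreover, the seed, the fingerprint and the entire history of the error fit in $O(\log n)$ bits.

**Remark 1.** The reduction also works for growing $\kappa$. Taking $\log\kappa$ to be a large power of $\log n$ shows that, for any fixed $\gamma>0$, even a ratio of $2^{(\log C)^{1-\gamma}}$ between groups does not put the problem in NC, unless all of P is solvable in polylogarithmic space.

## 4 Parallel projection and theoretical guarantees

Let $\Lambda=1+\log(1/\min_{x,c}h^{\rm base}_c(x))$.

**Theorem 4.** *Let $\alpha\in[0,1)$ and $\varepsilon\in(0,1)$, and consider any of the three losses. For SP and OAE, an $(\alpha+\varepsilon)$-fair classifier with loss at most $\mathrm{OPT}(\alpha)+\varepsilon$ can be computed in depth $T=\mathrm{poly}(\log I,\Lambda,1/\varepsilon)$ and work $IT$. For EO, the same holds with $T=\mathrm{poly}(C,\log I,\Lambda,1/\varepsilon)$.*

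*Proof.* See Appendix A.5. ∎

The bounds do not depend on the size of the smallest group, and the proof allows groups to overlap.

To describe the algorithm, add a constant to the loss so that $\mathcal L(h)=\mathbb E\sum_c\psi_{X,c}(h_c(X))$. With $p=h^{\rm base}_c(x)$, the three choices of $\psi_{x,c}(v)$ are

$$(1-P_{Y|X=x}(c))\,v,\qquad v\log(v/p)+p,\qquad -p\log v.$$

Let $\eta$ be the largest power of $1/2$ in $(0,1)$ such that

$$\eta\,(5\Lambda+2\log(C/\eta))\le\varepsilon/4.\tag{4}$$

For a target $\tau\in(0,2\Lambda]$, a *candidate* is an $\alpha$-fair classifier with loss at most $\tau$ and all entries at least $\eta/C$.

**Inner iterations.** Once each reference rate $R_j$ has a cap $b_j$, the constraints can be rewritten with nonnegative coefficients.

**Lemma 1.** *Given $b>0$ and $\theta\in(0,1/2]$, a procedure $\mathrm{Solve}(b,\tau,\theta)$ returns one of the following:*

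- *a classifier $h$ with $\mathcal L(h)\le\tau+7\Lambda\theta$ and $|R_{a,j}(h)-R_j(h)|\le\alpha R_j(h)+4\theta b_j$ for all $a,j$;*
- *a vector $\lambda>0$ with $\sum_j\lambda_jR_j(g)>\lambda^Tb$ for every candidate $g$.*

*Its depth is $\mathrm{poly}(\log(I/\eta),1/\theta)$, and its work is $I$ times a bound of this form.*

*Proof.* See Appendix A.4. ∎

**Choosing the caps.** With $b=\mathbf 1$, Lemma 1 already handles *additive* tolerances in polylogarithmic depth, including for EO. Ratios require caps that are not much larger than the rates. For SP the reference rates sum to one, and Algorithm 1 finds suitable caps by reweighting.

> **Algorithm 1** (statistical parity, target $\tau$).
>
> Set $w=\mathbf 1\in\mathbb R^C$. Repeat at most $\lfloor6\log C/\eta\rfloor+1$ times:
>
> 1. Set $\pi=w/\|w\|_1$ and $b=(2/\eta)\pi+\mathbf 1/C$. Call $\mathrm{Solve}(b,\tau,\varepsilon\eta^2/12)$.
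> 2. If it returns $h$, output $(1-\eta)h+\eta\,b/\|b\|_1$ and stop.
> 3. If it returns $\lambda$, double $w_c$ for every $c$ with $\lambda_c>(2/\eta)\lambda^T\pi$.

## 5 Final remarks and limitations

The three criteria in Table 2 share one algebraic form, yet only equalized odds forces sequential computation. The obstruction persists with two equal groups, uniform labels and an exact base model.

The lower bound is conditional on P ≠ NC, as it must be for a problem in P. It is also asymptotic and worst-case, and does not predict difficulty with five classes. We have not optimized the exponents or run experiments. Our algorithms solve the problem on the given dataset, and we do not study generalization. The best exponent of $C$ in the depth for equalized odds remains open.

## Appendix A: Proofs of theoretical results

Appendices A.1–A.3 prove the lower bounds, and Appendices A.4–A.5 analyze the algorithms.

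### A.1 Proof of Theorem 3: robust hardness

Prepend constant gates so that $n=2^m$ with $m\ge2$. Let $L=3m$ and $\mathbb F=\mathbb F_q$, where $q$ is a prime with $384\kappa^{12}\le q\le768\kappa^{12}$. Let $z^*$ be the vector of gate values. It is used only in the analysis.

**Wires.** Every gate is a wire. There is also a wire for every tuple $(t,(s_1,\dots,s_\ell),k,j)$ with $0\le t\le n$, $0\le\ell\le L$, $k\ge0$ and $j\in[2^k]$. Its *true value* is entry $j$ of $W_{\ell,k}$ when (3) is run on $(z^*_1,\dots,z^*_t,0,\dots,0)$. A wire of time $\ell$ is thus shared by all seeds with the same first $\ell$ entries. The *block* $F_t(s)$ consists of the $2L$ wires that form the fingerprint of this prefix under the seed $s$.

We impose the following *rules* on wire values.

- **(R1)** Each gate obeys its definition, and $z_n=1$.
- **(R2)** For $j\le t$, the time-0 wire $(t,(),m,j)$ equals gate $j$. Each wire of positive time and height obeys its fold or copy relation in (3).
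- **(R3)** $F_0(s)=0$, and $F_t(s)=F_{t-1}(s)+z_tH_s(e_t)$ for $t\in[n]$, where $e_t$ is the $t$-th unit vector.

By linearity of $H_s$, the true values satisfy every rule except possibly $z_n=1$.

**Domains.** Fix a seed. A wire of time less than $L$ and height $k\ge2$ lies in one quadruple and has two successors at the next time. The *lower* one, at height $k-1$, is the fold of its quadruple. The *upper* one, at height $k+1$, is its copy.

For $1\le i\le t$, consider a path that starts at $(t,(),m,i)$ and takes $\ell\le L$ steps to successors, staying at height at least 2. Its *trail* consists of gate $i$ and the quadruples containing the $\ell+1$ wires of the path. The trail involves only $s_1,\dots,s_\ell$.

A *domain* is a union, possibly empty, of at most three gates, at most three blocks and at most one trail. An assignment $\sigma:V\to\mathbb F$ on a domain $V$ is *legal* if it satisfies every rule whose wires all lie in $V$.

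**The system.** In the manner of [SA90], introduce an unknown $\mu_\sigma$ for each legal assignment on each domain. The empty assignment gives $\mu_\varnothing$. For all domains $V\subsetneq V'$ and each legal $\sigma$ on $V$, include the equation

$$\mu_\sigma=\sum_{\sigma'\text{ legal on }V',\ \sigma'|_V=\sigma}\mu_{\sigma'}.\tag{5}$$

A trail is specified by $t$, $i$, a seed prefix and at most $L$ directions. Hence a domain has $O(m)$ wires and a description of $O(m\log q)$ bits. There are therefore $q^{O(m)}$ unknowns and equations.

Inclusion and equality of domains can be tested wire by wire in space $O(m\log q)$, so we can name each domain by its first description. Legality can be tested in the same space. For (R3), each entry of $H_s(e_t)$ is a sum, over at most $2^L$ paths, of products of powers of seed entries. This proves the size and space bounds.

**Completeness.** If $z^*_n=1$, let $\mu_\sigma=1$ when $\sigma$ assigns only true values, and $\mu_\sigma=0$ otherwise. This solves (5).

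**Soundness.** Suppose $z^*_n=0$, and let $\mu$ be a $(\kappa,\delta)$-solution. We write $\tilde\delta$ for any quantity bounded by $q^{O(m)}\delta$, with an absolute constant in the exponent. Each recurrence below has $O(m)$ levels and multiplies errors by $q^{O(1)}$ per level, so accumulated errors keep this form.

In an assignment, a wire is *false* if it differs from its true value, and a block is false if it contains a false wire. An *event* $E$ is a set of legal assignments on one domain, and $\mu[E]=\sum_{\sigma\in E}\mu_\sigma$.

Let $E_0,E_1,E_2$ be events on domains contained in a domain $V$. Suppose every legal assignment on $V$ that restricts into $E_0$ also restricts into $E_1$ or $E_2$. Using (5) once to pass to $V$ and once to return gives a union bound:

$$\mu[E_0]\le\kappa^2(\mu[E_1]+\mu[E_2])+\tilde\delta.\tag{6}$$

For $1\le i\le t$, let $c_{t,i}(s)$ be the mass of the event on $\{z_i\}\cup F_t(s)$ that gate $i$ is false and $F_t(s)$ is true. This is a collision of the fingerprint.

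**Lemma 2.** *For uniform $s\in\mathbb F^L$, we have $\mathbb E_s\,c_{t,i}(s)\le\kappa^{6m+3}(64/q)^m\mu_\varnothing+\tilde\delta$.*

*Proof.* We define sets $\mathcal R_\ell$ of *runs*. A run in $\mathcal R_\ell$ is a legal assignment on a trail of length $\ell$ in which the last wire of the path is false.

Let $\mathcal R_0$ consist of the legal assignments on the trail of length 0 that make gate $i$ false. By (R2), the first wire of the path is false too.

Given $\sigma\in\mathcal R_\ell$ with $\ell<L$, compare the fold at $s_{\ell+1}$ of its last quadruple with the fold of the true quadruple. Step up if they agree, and down otherwise. If the step reaches height 1, say that $\sigma$ *exits*. Otherwise, put into $\mathcal R_{\ell+1}$ all legal extensions of $\sigma$ to the prolonged trail. In either direction, (R2) makes the new last wire false.

We record three facts.

1. The set $\mathcal R_\ell$ depends only on $s_1,\dots,s_\ell$, and every run of positive length has a unique parent.
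2. For a given run, at most three values of $s_{\ell+1}$ cause an upward step. Indeed, the difference of the two folds is a nonzero polynomial of degree at most three.
3. A run of length $L=3m$ starts at height $m$ and ends at height at least 2, so it has more than $m$ upward steps.

*A collision forces a long run.* Fix $s$, and let $\phi$ be the true assignment on $F_t(s)$. Put $Y_\ell=\sum_{\sigma\in\mathcal R_\ell}\mu_{\sigma\cup\phi}$, counting illegal unions as zero. If $\sigma$ exits, then $\sigma\cup\phi$ is illegal: the fold rule demands a false value on a wire that $\phi$ sets to its true value. For every other run with $\sigma\cup\phi$ legal, apply (5) to prolong the trail. This gives

$$c_{t,i}(s)\le\kappa Y_0+\tilde\delta,\qquad Y_\ell\le\kappa Y_{\ell+1}+\tilde\delta.$$

Also, (5) gives $\mu_{\sigma\cup\phi}\le\kappa\mu_\sigma+\delta$. Therefore

$$c_{t,i}(s)\le\kappa^{L+2}\sum_{\sigma\in\mathcal R_L}\mu_\sigma+\tilde\delta.\tag{7}$$

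*Long runs have small mass.* Let $\mathrm{up}(\sigma)$ count upward steps, and set

$$\Phi_\ell=\mathbb E_s\sum_{\sigma\in\mathcal R_\ell}q^{\mathrm{up}(\sigma)}\mu_\sigma.$$

Then $\Phi_0\le\kappa\mu_\varnothing+\delta$. Fix $s_1,\dots,s_\ell$ and $\sigma\in\mathcal R_\ell$. For each value of $s_{\ell+1}$, the children of $\sigma$ lie on a single domain, so their total mass is at most $\kappa\mu_\sigma+\delta$. By fact 2, the factor multiplying $q^{\mathrm{up}(\sigma)}$ has mean at most $1+(3/q)q=4$. Thus $\Phi_{\ell+1}\le4\kappa\Phi_\ell+\tilde\delta$. By fact 3,

$$\mathbb E_s\sum_{\sigma\in\mathcal R_L}\mu_\sigma\le q^{-m}\Phi_L\le q^{-m}(4\kappa)^L\kappa\,\mu_\varnothing+\tilde\delta.$$

Combining this with (7) proves the lemma. ∎

It remains to show that a false output forces a collision. Fix $s$. For $a<b$, let $d_{a,b}$ be the mass of the event on $F_a(s)\cup F_b(s)$ that $F_a(s)$ is true and $F_b(s)$ is false. We apply (6) in three ways.

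First, on $\{z_n\}\cup F_0(s)\cup F_n(s)$, every legal assignment makes gate $n$ false and $F_0(s)$ true. Hence

$$\mu_\varnothing\le\kappa^2(c_{n,n}(s)+d_{0,n})+\tilde\delta.$$

Second, for $a<e<b$, the block $F_e(s)$ is either true or false. So $d_{a,b}\le\kappa^2(d_{a,e}+d_{e,b})+\tilde\delta$. Bisecting $m$ times yields

$$d_{0,n}\le\kappa^{2m}\sum_{t=1}^nd_{t-1,t}+\tilde\delta.$$

Third, consider the domain formed by $F_{t-1}(s)$, $F_t(s)$, gate $t$ and its inputs. If the first block is true and the second is false, then (R3) makes gate $t$ false. For a constant gate this is illegal, so $d_{t-1,t}\le\tilde\delta$. Otherwise one of its inputs $i,j\le t-1$ is false, so

$$d_{t-1,t}\le\kappa^2(c_{t-1,i}(s)+c_{t-1,j}(s))+\tilde\delta.$$

Thus, up to $\tilde\delta$, the mass $\mu_\varnothing$ is at most $\kappa^{2m+4}$ times a sum of at most $2n+1$ collision masses, whose indices do not depend on $s$. Average over $s$ and apply Lemma 2:

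$$\mu_\varnothing\le(2n+1)\kappa^{8m+7}(64/q)^m\mu_\varnothing+\tilde\delta.$$

Since $m\ge2$, the coefficient is at most $3(128\kappa^{12}/q)^m\le1/3$. Hence $\mu_\varnothing\le q^{O(m)}\delta$. Taking $M=q^{c_0m}$ for a large absolute constant $c_0$ completes the proof. ∎

### A.2 Proof of Theorem 2: from sum systems to equalized odds

Maximizing accuracy under (1) is a linear program, so the problem is in P.

For hardness, fix an integer $\kappa\ge\max\{2,(1+\alpha)/(1-\alpha)\}$ and apply Theorem 3 with $\kappa^2$. Enlarge $M$, if necessary, so that it exceeds $\kappa^5$ and a suitable absolute constant. Set $K=24M^4$ and $D=4M^2$.

**The dataset.** The feature is $X=(Z,S)$. The range $\mathcal Z$ of $Z$ consists of a symbol $\bot$ and, for each $k\in[K]$, a point $(k,u)$ for every unknown $u$ and $D$ further *plain* points $(k,l)$.

Each label $y$ comes with two distributions $\nu^1_y,\nu^2_y$ on $\mathcal Z$. There are three types of labels.

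1. Each $z\in\mathcal Z$ has a label, also called $z$. Both distributions are the point mass at $z$.
2. Each $k\in[K]$ and each equation $\mu_u=\sum_{v\in J}\mu_v$ give a label. Here $\nu^1$ puts mass $1/M$ on $(k,u)$, and $\nu^2$ puts mass $1/M$ on each $(k,v)$ with $v\in J$. Both put their remaining mass on $\bot$.
3. Each $k\in[K]$ gives a label. Here $\nu^1$ is uniform on the plain points $(k,l)$, and $\nu^2$ is the point mass at $(k,\varnothing)$.

Call the labels of plain points plain. There are $KD$ of them and at most $4KM$ other labels. So non-plain labels form a fraction at most $1/M$, and $KD\le C\le M^7$.

Draw $(Y,S)$ uniformly from $[C]\times[2]$. With probability $1-1/M$, draw $Z$ from $\nu^S_Y$. Otherwise draw it uniformly from $\mathcal Z$. All joint probabilities are positive multiples of $1/N$, where $N=2CM^2D|\mathcal Z|$. They therefore define a dataset of $N$ records, computable in logarithmic space, with $h^{\rm base}=P_{Y|X}\ge1/N$.

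**The Yes case.** Let $\mu$ be the $0/1$ solution. Define $h$, ignoring $S$, as follows. At a plain point, predict its own label. At $(k,u)$ with $\mu_u=1$, predict a uniformly random plain label $(k,l)$. Everywhere else, predict $\bot$.

For $c=(k,l)$, the function $h_c$ equals 1 at $(k,l)$, equals $\mu_u/D$ at $(k,u)$, and vanishes elsewhere. Its means under $\nu^1_y$ and $\nu^2_y$ agree for all three types of labels. The same holds for $h_\bot$ by complementation. Thus $h$ is $0$-fair, and its accuracy is at least $1-2/M$.

**The No case.** Let $h$ be $\alpha$-fair, and fix a plain label $c=(k,l)$. Write $g_a(z)=h_c(z,a)$, and let $\bar g_a$ be its average over $\mathcal Z$. Put

$$\beta=\beta_c=\sum_{a\in[2]}\big(g_a(\bot)+\bar g_a\big).$$

Since each $h(x)$ is a distribution, $\sum_c\beta_c\le4$.

Write $\nu(g)$ for the mean of $g$ under $\nu$. Fairness gives $\nu^a_y(g_a)\le\kappa(\nu^{a'}_y(g_{a'})+\beta)$ for all $y,a,a'$. Labels of type 1 therefore give $g_a\le\kappa(g_{a'}+\beta)$ pointwise. Combining these two inequalities,

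$$\nu^a_y(g_1)\le\kappa^2\big(\nu^{a'}_y(g_1)+2\beta\big)\qquad\text{for all }y,a,a'.\tag{8}$$

Apply (8) to labels of type 2, multiply by $M$, and use $g_1(\bot)\le\beta$. This shows that $\mu_u=g_1(k,u)$ is a $(\kappa^2,3M\kappa^2\beta)$-solution. By Theorem 3, $g_1(k,\varnothing)\le3M^2\kappa^2\beta$.

For the label of type 3, (8) now gives $g_1(k,l)\le5DM^2\kappa^4\beta$. Consequently, in both groups,

$$g_a(k,l)\le6DM^2\kappa^5\beta\le6DM^3\beta.$$

Non-plain labels and uniformly drawn features together account for probability at most $2/M$. So

$$P(\hat Y=Y)\le\frac2M+\frac1{KD}\sum_{c\text{ plain}}6DM^3\beta_c\le\frac3M.$$

Since $3/M\le M^{-7/8}\le C^{-1/8}$, both accuracy claims follow.

**The divergences.** In both cases, predicting the label named $Z$ errs with probability at most $2/M$. The inequality $1-\sum_cp_c^2\le2(1-\max_cp_c)$ then shows that $h^{\rm base}$ has error at most $4/M$.

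The quantity $\mathbb E\,\mathrm{TV}(h(X),h^{\rm base}(X))$ is at least the difference of the two classifiers' errors, and at most their sum. In the No case it is therefore at least $1-7/M$ for every $\alpha$-fair $h$. By the inequalities of Pinsker and Jensen, both divergences are at least $2(1-7/M)^2\ge1$.

In the Yes case, mix $h$ with the uniform classifier at weight $1/M$. The result is $0$-fair, has entries at least $1/N$, and has mean distance at most $7/M$ from $h^{\rm base}$. For distributions $p,p'$ with $p'\ge1/N$,

$$\mathsf{KL}(p\|p')\le\sum_{c:\,p_c>p'_c}\Big[(p_c-p'_c)\log\frac{p_c}{p'_c}+p'_c\log\frac{p_c}{p'_c}\Big]\le(1+\log N)\,\mathrm{TV}(p,p').$$

Both divergences are thus at most $7(1+\log N)/M\le C^{-1/8}$. ∎

### A.3 Proofs of Corollaries 1 and 2

For Corollary 1, run the algorithm on the datasets of Theorem 2 with tolerance $\alpha'$. In the No case, its output has accuracy at most $3/M$. In the Yes case, its loss is at most $0.51$. For the error loss, this gives accuracy at least $0.49$. For either divergence, Pinsker's inequality bounds the mean distance from $h^{\rm base}$ by $0.51$, so the accuracy is at least $0.4$. Accuracy can be evaluated in polylogarithmic depth, and this decides the circuit.

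For Corollary 2, apply Theorem 3 with $\kappa=2$. The minimizing player chooses a distribution $\mu$ on the unknowns and one dummy coordinate. The maximizing player chooses a signed residual $\pm(\mu_u-\sum_{v\in J}\mu_v)$ or the form $1/M-\mu_\varnothing$. All payoffs lie in $[-1,1]$.

If the circuit outputs 1, the exact solution divided by $M$ shows that the value is 0. Otherwise, let $\delta$ be the value. An optimal $\mu$ is a $(2,\delta)$-solution, so $1/M-\delta\le\mu_\varnothing\le M\delta$, and $\delta\ge1/(2M^2)$. Duplicate strategies until the game is $r\times r$ with $r^{-\gamma}<1/(4M^2)$. ∎

### A.4 Proof of Lemma 1: the inner iterations

Each $\psi=\psi_{x,c}$ is convex and nonnegative, and satisfies $-p/v\le\psi'(v)\le\Lambda$ on $(0,1]$. Integrating,

$$\psi(v')\le\psi(v)+\Lambda(v'-v)_++p\log_+(v/v').\tag{9}$$

Let $\mathcal V$ consist of $1,(1+\theta)^{-1},(1+\theta)^{-2},\dots$, ending at the first value below $\eta/C$. Introduce unknowns $\xi_{x,c,v}\ge0$ for $v\in\mathcal V$, and $r_j\ge0$. Abbreviate $u_c(x)=\sum_vv\,\xi_{x,c,v}$, and impose

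$$\sum_v\xi_{x,c,v}=1,\qquad\sum_cu_c(x)=1,\qquad R_j(u)+r_j=b_j,$$

$$\mathbb E\sum_{c,v}\psi_{X,c}(v)\,\xi_{X,c,v}\le\tau+2\Lambda\theta,$$

$$R_{a,j}(u)+(1+\alpha)r_j\le(1+\alpha)b_j,\qquad R_{a,j}(u)+(1-\alpha)r_j\ge(1-\alpha)b_j.$$

There are $O(I|\mathcal V|)$ nonzero coefficients, all positive. Split each equality into two inequalities, normalize the right-hand sides, and apply Theorem 1.

**If it returns a solution,** then the left side of each equality is between 1 and $1+\theta$ times the right side. Set $h_c=u_c/\sum_{c'}u_{c'}$ and $\bar u_c(x)=u_c(x)/\sum_v\xi_{x,c,v}$. Both lie in $[u_c/(1+\theta),u_c]$. Jensen's inequality gives $\mathbb E\sum_c\psi_{X,c}(\bar u_c(X))\le(1+\theta)(\tau+2\Lambda\theta)$. By (9), replacing $\bar u$ with $h$ adds at most $2\Lambda\theta$. Since $\tau\le2\Lambda$, we get $\mathcal L(h)\le\tau+7\Lambda\theta$.

Next, $b_j-r_j\le R_j(u)\le b_j-r_j+\theta b_j$. Hence

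$$(1-\alpha)R_j(u)-\theta b_j\le R_{a,j}(u)\le(1+\alpha)R_j(u)+2\theta b_j.$$

Replacing $u$ with $h$ lowers $R_j$ by at most $\theta b_j$ and $R_{a,j}$ by at most $2\theta b_j$. This proves the first alternative.

**If it returns $y,z$,** put $d=P^Ty-Q^Tz>0$, and let $\lambda$ be the part of $d$ indexed by the $r_j$. Given a candidate $g$, choose $\xi$ to express each entry of $g$ as a convex combination of its two neighbors in $\mathcal V$. By (9), the loss constraint holds.

Set $r_j=b_j-R_j(g)$, which may be negative. Every displayed constraint then holds, so $d^T(\xi,r)\le0$. The contribution of $\xi$ is positive. Thus $\lambda^Tr<0$, which is the second alternative. ∎

### A.5 Proof of Theorem 4: convergence guarantees

Let $h^*$ attain (2). The uniform classifier is fair and has loss at most $\Lambda$. We run all targets $\tau\in(0,2\Lambda]$ that are multiples of $\varepsilon/4$ in parallel, and keep the output of least loss. One target, which we call *good*, lies in $[\mathcal L(h^*)+\varepsilon/4,\ \mathcal L(h^*)+\varepsilon/2]$.

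By (9), mixing a classifier with a constant classifier at weight $\eta$ raises its loss by at most $3\Lambda\eta$. In particular, $g^0=(1-\eta)h^*+\eta\mathbf 1/C$ is a candidate for the good target.

All choices below have $\theta\le\eta/7$. An output for the good target therefore has loss at most $\tau+4\Lambda\eta\le\mathcal L(h^*)+\varepsilon$. It remains to show that every output is $(\alpha+\varepsilon)$-fair, and that the good target produces an output.

**Equalized odds.** Take $b=\mathbf 1$ and $\theta=\varepsilon\eta/(7C)$. Since $R_j(g^0)\le1$, Solve must return a classifier for the good target. Mix any returned classifier with the uniform one at weight $\eta$. Every reference rate is then at least $\eta/C$, so the additive error $4\theta$ is at most $\varepsilon R_j$.

**Overall accuracy equality.** Take $\theta=\varepsilon\eta/16$ and add the constraint $r\le b/2$ to the program in Appendix A.4. Try all powers of two $b\in[\eta/C,1]$ in parallel. One of them satisfies $b/2\le R(g^0)\le b$. For that value and the good target, the program is feasible, so Theorem 1 returns a solution. Every returned classifier has

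$$R(h)\ge\frac{(1-\theta)b}{2(1+\theta)}\ge\frac b4.$$

Its additive error $4\theta b$ is therefore at most $\varepsilon R(h)$.

**Statistical parity.** In Algorithm 1 we have $\|b\|_1\le3/\eta$. Any output $h'$ thus satisfies $R_c(h')\ge\eta^2b_c/3$. With $\theta=\varepsilon\eta^2/12$, its additive error $4\theta b_c$ is at most $\varepsilon R_c(h')$, so it is $(\alpha+\varepsilon)$-fair.

Fix the good target, and define three distributions on classes:

$$\pi^*=\mathbb E\,h^*(X),\qquad\bar p=\mathbb E\,h^{\rm base}(X),\qquad\omega=(\pi^*+\bar p)/2.$$

Suppose an iteration returns $\lambda$, and let $B$ be the set of doubled classes. Markov's inequality gives $\pi(B)\le\eta/2$. We claim that $\omega(B)>\eta$.

Assume otherwise. Modify $h^*$ by replacing every prediction in $B$ with a uniformly random class, and then mix with the uniform classifier at weight $\eta$. Call the result $g$. Each coordinate of $g$ is a nonnegative combination of coordinates of $h^*$ and the constant function. Since SP imposes the same homogeneous inequalities on every coordinate, $g$ is $\alpha$-fair.

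Moreover, $g_c\ge\eta/C$ for all $c$, and $g_c\ge(1-\eta)h^*_c$ for $c\notin B$. By (9),

$$\mathcal L(g)-\mathcal L(h^*)\le\Lambda(\eta+\pi^*(B))+2\eta+\bar p(B)\log(C/\eta).$$

Both $\pi^*(B)$ and $\bar p(B)$ are at most $2\eta$, so (4) bounds the right side by $\varepsilon/4$. Hence $g$ is a candidate.

We also have $R_c(g)\le\pi^*_c\,1\{c\notin B\}+1/C$. Lemma 1 then gives

$$\sum_{c\notin B}\lambda_c\pi^*_c>(2/\eta)\,\lambda^T\pi.$$

This is impossible, because $\lambda_c\le(2/\eta)\lambda^T\pi$ outside $B$. The claim follows.

After $t$ unsuccessful iterations, we therefore have

$$t\eta\log2\le\sum_c\omega_c\log w_c\le\log\|w\|_1\le\log C+t\eta/2.$$

Thus $t\le6\log C/\eta$, and Algorithm 1 produces an output. The depth and work bounds follow from Lemma 1, since $1/\eta=\mathrm{poly}(\Lambda,\log C,1/\varepsilon)$. ∎
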